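\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\SO}{\mathcal{SO}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}

\title{Almost Global Cyclic Formation on\\ Directed and Non-Reciprocal Rings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies $n\ge3$ agents on the sphere $\Sp^d$, $d\ge2$, that repel their neighbors under the sign-reversed consensus protocol. On a directed ring of odd size, the equidistant great circle formation was known to be locally stable for $d=2$. It is shown here to attract almost all initial states, exponentially, for every $d\ge2$. The remaining initial states form a set of Hausdorff codimension exactly $d$, and no locally Lipschitz time-invariant feedback stabilizing this formation achieves a larger codimension. More generally, an odd ring has an almost globally stable formation, described explicitly, for arbitrary positive constant gains, reciprocal or not. Among connected non-bipartite graphs, only rings have this property. The convergence results extend to rings with edges of both signs, and to bounded, persistently exciting time-varying gains that satisfy a compatibility condition.
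\end{abstract}

\section{Introduction}

Agents that measure only one another can settle into an ordered pattern although none of them knows the pattern. This is useful in the coordination of cameras, antennas and spacecraft, where the controlled quantity is a pointing direction. Such a direction, called a reduced attitude, is a point of the sphere $\Sp^2$. The topology of the sphere rules out global stabilization of an equilibrium by continuous feedback \cite{bhat}, so the natural goal is convergence from almost all initial states.

Song, Markdahl, Zhang, Hu and Hong \cite{song} let $n$ agents on $\Sp^2$ repel their neighbors in a ring. The agents form two antipodal clusters if $n$ is even, and an equidistant \emph{cyclic formation} on a great circle if $n$ is odd. For the undirected ring, their result is global: all trajectories approach the equilibria, and every undesired equilibrium is unstable. For the directed ring it is local. The guaranteed region requires all neighbors to be within an angle $3\pi/n$ of being antipodal, so it fills at most a fraction $(3\pi/(2n))^{2n-2}$ of the state space. Does the formation still emerge from almost all initial states when the interaction is not reciprocal?

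The closest global results on spheres rely on reciprocity. Markdahl, Thunberg and Gon\c{c}alves \cite{markdahl} proved almost global consensus on $\Sp^d$, $d\ge2$, for connected undirected graphs with symmetric gains. After a change of signs this covers the even undirected ring; see also the polarization results in \cite{mi}. Without symmetry there is no gradient structure. Sidorenko and Thunberg \cite{sidorenko} recently found strongly connected networks on $\Sp^2$ in which attracting rotations defeat almost global consensus in discrete time. On the circle, Delabays, Jacquod and D\"orfler \cite{delabays} used a LaSalle function to prove convergence to phase-locked states on oriented cycles, and Buescu and Oliveira \cite{buescu} proved almost global convergence to twisted states for a reciprocal repulsive ring map. Gekhtman \cite{gekhtman} obtained subsequential convergence to closed geodesics for non-collapsing unit-speed cyclic pursuit on compact manifolds. None of these results treats the directed odd ring on a sphere, which cannot be turned into a consensus problem by changing signs.

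This paper answers the question affirmatively for all $n\ge3$ and $d\ge2$. For odd rings, three statements are proved.
\begin{enumerate}
\item[(i)] For arbitrary positive constant gains, on a directed or a bidirectional ring, a single formation is almost globally asymptotically stable (Lemma~\ref{lem:gains} and Theorem~\ref{thm:odd}). For the protocol of \cite{song} it is the cyclic formation, and convergence is exponential with an explicit rate (Corollary~\ref{cor:regular}).
\item[(ii)] The initial states that miss the formation have codimension at least $d$. If the formation is not collinear, the codimension is exactly $d$, the best possible for any locally Lipschitz time-invariant stabilizing feedback (Theorem~\ref{thm:odd} and Lemma~\ref{lem:top}).
\item[(iii)] On every other connected non-bipartite graph, there are positive constant gains for which an open set of initial states approaches no formation at all (Theorem~\ref{thm:only}).
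\end{enumerate}
The convergence theorems also allow attractive edges, and switching or intermittent gains subject to Assumption~\ref{as:gains}. The even ring follows as a by-product (Theorem~\ref{thm:even}).

The main step is to find edge weights and a rotating frame in which a non-reciprocal ring becomes a descent system for a spin energy. Several other ingredients have precedents. The use of an energy on an oriented cycle is in the spirit of \cite{delabays}. The minimizers of the energy are the ground states of classical spin polygons \cite{polygons}, and no novelty is claimed for their description. Escape from a critical point through an unused dimension is a standard argument in low-rank semidefinite optimization \cite{journee}.

Section~\ref{sec:pre} gives two general lemmas, and Section~\ref{sec:form} introduces the control law and analyzes its energy. Sections~\ref{sec:even} and~\ref{sec:odd} treat the antipodal and the cyclic formation. Section~\ref{sec:other} deals with other graphs, and Section~\ref{sec:con} concludes.

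\section{Notations and preliminaries}\label{sec:pre}

Throughout, $n\ge3$ and $d\ge2$. Agent $i$ has state $\Gamma_i$ in the unit sphere $\Sp^d\subset\R^{d+1}$, and $\X=(\Sp^d)^n$ carries the product Riemannian metric. For a unit vector $x$, let $P_x=I-xx^\top$. The \emph{rank} of a configuration is the dimension of the span of its $n$ vectors. A \emph{formation} is the set of all common rotations of one configuration. For rank at most two, a formation is also invariant under reflections. The \emph{index} of a critical point of a function is the number of negative eigenvalues of its Hessian.

A formation $\M$ is \emph{asymptotically stable} if it has arbitrarily small open neighborhoods which, from any initial time, are forward invariant and contain only trajectories that approach $\M$. For locally Lipschitz time-invariant systems this is the usual notion. The \emph{exceptional set} of $\M$ consists of the states at $t=0$ whose trajectories do not approach $\M$. Stability is \emph{almost global} if this set has measure zero. Convergence is \emph{exponential} if there is $\alpha>0$ such that the distance to $\M$ is $O(e^{-\alpha t})$ along every non-exceptional trajectory.

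A subset of $\X$ is \emph{$k$-thin} if it is covered by countably many Lipschitz images of subsets of $\R^{nd-k}$. It then has Hausdorff dimension at most $nd-k$, and measure zero if $k\ge1$.

The next two lemmas bound exceptional sets from above and from below. They are proved in Appendix~\ref{app}.

\begin{lem}\label{lem:descent}
Let $V:\X\to\R$ be analytic, and let $\Phi_0,\Phi_1,\dots$ be $C^2$ diffeomorphisms of $\X$ whose first and second derivatives are uniformly bounded. Suppose that there are $\kappa,K>0$ such that, for all $j$ and $y$,
\begin{equation}\label{eq:descent}
V(\Phi_j(y))\le V(y)-\kappa\|\nabla V(y)\|^2,\qquad
\dist(\Phi_j(y),y)\le K\|\nabla V(y)\|.
\end{equation}
Then every sequence $y^{j+1}=\Phi_j(y^j)$ converges to a critical point of $V$. For $k\ge1$, the points $y^0$ whose limit has index at least $k$ form a $k$-thin set.
\end{lem}

\begin{lem}\label{lem:top}
Consider any system on $\X$ whose solutions are unique and depend continuously on time and the initial state. If a formation of rank two is asymptotically stable, then its exceptional set has positive $(n-1)d$-dimensional Hausdorff measure.
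\end{lem}

\section{Problem formulation and control design}\label{sec:form}

\subsection{Rings with non-reciprocal gains}

Agents and edges are numbered modulo $n$. Edge $i$ joins agents $i$ and $i+1$. It has sign $\sigma_i=-1$ if it is repulsive and $\sigma_i=1$ if it is attractive. The closed-loop system is
\begin{equation}\label{eq:sys}
\dot\Gamma_i=P_{\Gamma_i}\bigl(\sigma_i a_i(t)\Gamma_{i+1}+\sigma_{i-1}b_i(t)\Gamma_{i-1}\bigr),\qquad i=1,\dots,n.
\end{equation}
For $d=2$ it results from the angular velocity
$\omega_i=\sigma_ia_i\,\Gamma_i\times\Gamma_{i+1}+\sigma_{i-1}b_i\,\Gamma_i\times\Gamma_{i-1}$,
which uses relative information only. The protocol of \cite{song} has $\sigma_i=-1$ and $a_i=1$, with $b_i=1$ on the undirected ring and $b_i=0$ on the directed ring. Its target formations, for even and odd $n$ respectively, are
\begin{align*}
\M_e&=\{\Gamma:\ \Gamma_i=(-1)^{i-1}u,\ u\in\Sp^d\},\\
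\M_o&=\{\Gamma:\ \Gamma_i=\cos((i-1)\theta)\,u+\sin((i-1)\theta)\,v,\ \ u,v\text{ orthonormal}\},\qquad \theta=\pi-\pi/n.
\end{align*}
Let $\varepsilon=\sigma_1\cdots\sigma_n$. As usual for signed graphs \cite{altafini}, the ring is \emph{balanced} if $\varepsilon=1$ and \emph{unbalanced} if $\varepsilon=-1$. A purely repulsive ring is unbalanced exactly when $n$ is odd.

\begin{assum}\label{as:gains}
The gains $a_i,b_i:[0,\infty)\to[0,\infty)$ are measurable and bounded, and:
\begin{enumerate}
\item[(i)] there are constants $r_1,\dots,r_n>0$ and a function $c$ such that
$a_i(t)r_i-b_i(t)r_{i-1}=2c(t)$ for all $i$ and $t$;
\item[(ii)] there are $T,\mu>0$ such that $\int_t^{t+T}(a_i+b_i)\,ds\ge\mu$ for all $i$ and $t$.
\end{enumerate}
\end{assum}

For example, with $r_i=1$ the network may switch arbitrarily among the undirected ring and the two directed rings with unit gains. For constant gains, the compatibility condition (i) turns out to be no restriction.

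\begin{lem}\label{lem:gains}
All constant gains with $a_i>0$ and $b_i\ge0$ satisfy Assumption~\ref{as:gains}, with
\[
r_i=\sum_{k=0}^{n-1}\ \prod_{j=0}^{k-1}b_{i-j}\prod_{j=k+1}^{n-1}a_{i-j},\qquad
2c=\prod_{j=1}^n a_j-\prod_{j=1}^n b_j .
\]
\end{lem}

\begin{proof}
The term $k=0$ is positive, so $r_i>0$. Put $t_k=\prod_{j=0}^{k-1}b_{i-j}\prod_{j=k+1}^{n}a_{i-j}$. Since $a_{i-n}=a_i$, we have $a_ir_i=t_0+\dots+t_{n-1}$ and $b_ir_{i-1}=t_1+\dots+t_n$. The difference is $t_0-t_n=2c$. Condition (ii) is clear.
\end{proof}

\subsection{The closed-loop system in a rotating frame}

Assumption~\ref{as:gains} is in force for the rest of this section. Define $\tau_1=1$ and $\tau_{i+1}=\sigma_i\tau_i$ for $i\in\mathbb Z$, and set $x_i=\tau_i\Gamma_i$. We identify a configuration $\Gamma$ with the corresponding $x$. Then
\[
\dot x_i=P_{x_i}(a_ix_{i+1}+b_ix_{i-1}),\qquad x_{i+n}=\varepsilon x_i .
\]
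Introduce the energy, its negative gradient, and a skew-symmetric matrix for each edge:
\[
V(x)=-\sum_{i=1}^n\frac{x_i^\top x_{i+1}}{r_i},\qquad
G_i=P_{x_i}\Bigl(\frac{x_{i+1}}{r_i}+\frac{x_{i-1}}{r_{i-1}}\Bigr),\qquad
J_i=\frac{x_{i+1}x_i^\top-x_ix_{i+1}^\top}{r_i}.
\]
For either value of $\varepsilon$ we have $J_{i+n}=J_i$, and
\begin{equation}\label{eq:J}
J_ix_i=\frac{P_{x_i}x_{i+1}}{r_i},\qquad
J_{i-1}x_i=-\frac{P_{x_i}x_{i-1}}{r_{i-1}},\qquad
J_i-J_{i-1}=G_ix_i^\top-x_iG_i^\top .
\end{equation}
Finally, put
\[
m_i=\tfrac12(a_ir_i+b_ir_{i-1})\ \ge\ |c|,\qquad
\bar J=\frac1n\sum_{i=1}^nJ_i,\qquad
Z_i=(J_i+J_{i-1}-2\bar J)x_i .
\]

\begin{lem}\label{lem:frame}
Every solution has the form $x_i(t)=R(t)y_i(t)$ with $R(t)\in\SO(d+1)$, where
\begin{equation}\label{eq:frame}
\dot y_i=m_iG_i(y)+cZ_i(y),\qquad \dot R=2cR\bar J(y),\qquad y(0)=x(0),\quad R(0)=I.
\end{equation}
Along solutions, $\dot V=-\sum_im_i\|G_i\|^2$ and $\|\dot y\|\le C\|\nabla V(y)\|$ for a constant $C$. The transition maps $\Phi_j:y(jT)\mapsto y((j+1)T)$ satisfy the hypotheses of Lemma~\ref{lem:descent}.
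\end{lem}

\begin{proof}
Below, $C$ denotes constants independent of time and of the solution. Since $a_ir_i=m_i+c$ and $b_ir_{i-1}=m_i-c$, the identities \eqref{eq:J} give
\[
\dot x_i=(m_i+c)J_ix_i-(m_i-c)J_{i-1}x_i=m_iG_i+cZ_i+2c\bar Jx_i .
\]
Under a common rotation, $G_i(Ry)=RG_i(y)$, $Z_i(Ry)=RZ_i(y)$ and $\bar J(Ry)=R\bar J(y)R^\top$. Hence $Ry$ solves this equation whenever $(y,R)$ solves \eqref{eq:frame}, and uniqueness gives the first claim.

By the last identity in \eqref{eq:J}, with the Frobenius inner product,
\[
\sum_iG_i^\top Z_i=\frac12\sum_i\langle J_i+J_{i-1}-2\bar J,\ J_i-J_{i-1}\rangle=0,
\]
because the sum telescopes. This proves the formula for $\dot V$. Each $J_i-\bar J$ is a fixed linear combination of the differences $J_l-J_{l-1}$, so $\|Z\|\le C\|G\|$. As $|c|\le m_i\le C$ for all $i$,
\begin{equation}\label{eq:speed}
\|\dot y\|^2\le C\sum_im_i\|G_i\|^2=-C\dot V .
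\end{equation}
In particular $\|\dot y\|\le C\|G\|$. Since $G$ is Lipschitz, Gronwall's inequality yields
\begin{equation}\label{eq:step}
\dist(y(s),y(t))\le K\|G(y(t))\|,\qquad t\le s\le t+T .
\end{equation}

Let $\Delta=V(y(t))-V(y(t+T))$. By \eqref{eq:speed} and the Cauchy--Schwarz inequality, $\|G(y(s))-G(y(t))\|^2\le C\Delta$ on $[t,t+T]$. With $\mu_0=\frac12\mu\min_ir_i$, Assumption~\ref{as:gains}(ii) gives
\[
\mu_0\|G(y(t))\|^2\le\sum_i\int_t^{t+T}m_i(s)\|G_i(y(t))\|^2\,ds\le2\Delta+C\Delta .
\]
Together with \eqref{eq:step}, this is \eqref{eq:descent}. The equation for $y$ is a finite combination of smooth vector fields with bounded measurable coefficients. Its transition maps over intervals of length $T$ are therefore smooth diffeomorphisms with uniformly bounded first and second derivatives.
\end{proof}

\subsection{Critical points of the energy}

At a critical point $x$ there are numbers $\lambda_i$ with $x_{i+1}/r_i+x_{i-1}/r_{i-1}=\lambda_ix_i$. On the $n$-dimensional space of real sequences with $z_{i+n}=\varepsilon z_i$, define the symmetric operator
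\[
(Sz)_i=\lambda_iz_i-z_{i+1}/r_i-z_{i-1}/r_{i-1},
\]
and let $\nu$ be its number of negative eigenvalues. The operator acts coordinatewise on vector sequences, and $Sx=0$. An element of $\ker S$ is determined by two consecutive entries, so
\begin{equation}\label{eq:ker}
\rank x\le\dim\ker S\le2 .
\end{equation}
For every $x'\in\X$ we have $\langle x',Sx'\rangle=\sum_i\lambda_i+2V(x')$. Therefore
\begin{equation}\label{eq:gap}
V(x')-V(x)=\tfrac12\langle x',Sx'\rangle=\tfrac12\langle x'-x,S(x'-x)\rangle .
\end{equation}
Thus the Hessian of $V$ at $x$ is the form $\langle\xi,S\xi\rangle$ on tangent vectors. Restricting it to those $\xi$ whose components are all orthogonal to $\operatorname{span}\{x_1,\dots,x_n\}$ shows that
\begin{equation}\label{eq:index}
\operatorname{index}(x)\ge(d+1-\rank x)\,\nu .
\end{equation}
The next lemma computes $\nu$. Let $\phi_i\in[0,\pi]$ denote the angle between $x_i$ and $x_{i+1}$.

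\begin{lem}\label{lem:crit}
The critical points of $V$ are exactly the configurations of the following two types. For both types, $\sum_{i=1}^n\phi_i=\ell\pi$ for an integer $\ell$ with $(-1)^\ell=\varepsilon$.
\begin{enumerate}
\item[(a)] For some orthonormal $u,v$ and some $\rho>0$,
\[
x_i=\cos\psi_i\,u+\sin\psi_i\,v,\qquad \psi_{i+1}-\psi_i=\phi_i\in(0,\pi),\qquad \sin\phi_i=\rho r_i .
\]
Here $\nu=\ell-1$.
\item[(b)] The rank is one. Here $\nu=0$ if and only if either $\ell=0$, or $\ell=1$ and the edge $k$ with $\phi_k=\pi$ satisfies $r_k\ge\sum_{i\ne k}r_i$. If $\ell=0$, or if $\ell=1$ and this inequality is strict, then $\dim\ker S=1$.
\end{enumerate}
\end{lem}

\begin{proof}
By \eqref{eq:J}, $x$ is critical if and only if all $J_i$ equal one matrix $J$. The case $J=0$ is type (b). Otherwise $J=\rho(vu^\top-uv^\top)$ with $\rho>0$ and $u,v$ orthonormal, and each pair $x_i,x_{i+1}$ spans the range of $J$. In polar angles on this plane, $J_i=J$ reads $\sin(\psi_{i+1}-\psi_i)=\rho r_i$, which is type (a). The statement about $\ell$ follows from $x_{n+1}=\varepsilon x_1$.

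For type (a), the operator $S/\rho$ is
\[
z\mapsto\Bigl((\cot\phi_i+\cot\phi_{i-1})z_i-\frac{z_{i+1}}{\sin\phi_i}-\frac{z_{i-1}}{\sin\phi_{i-1}}\Bigr)_i .
\]
This formula defines a symmetric operator for every $\phi$ in the convex set $\{\phi\in(0,\pi)^n:\sum_i\phi_i=\ell\pi\}$. Its kernel always contains the corresponding sequences $(\cos\psi_i)$ and $(\sin\psi_i)$, so it always has dimension exactly two. Hence the number of negative eigenvalues is constant on this set. At $\phi_i=\ell\pi/n$, the Fourier modes give the eigenvalues
\[
\frac{2\cos(\ell\pi/n)-2\cos(j\pi/n)}{\sin(\ell\pi/n)},\qquad -n<j\le n,\quad j\equiv\ell\pmod 2 .
\]
They are negative exactly for $|j|<\ell$, which gives $\nu=\ell-1$.

For type (b), write $x_i=s_iu$ with $s_i=\pm1$, and $z_i=s_i\zeta_i$. Then $\zeta$ is $n$-periodic, and
\[
\langle z,Sz\rangle=\sum_{i=1}^n\frac{\cos\phi_i}{r_i}\,\delta_i^2,\qquad \delta_i=\zeta_{i+1}-\zeta_i .
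\]
The only constraint on the $\delta_i$ is that they sum to zero. If $\ell=0$, the form is positive unless $\zeta$ is constant. If $\ell\ge2$, it is negative for a nonzero $\delta$ supported on two edges with $\phi_i=\pi$. If $\ell=1$, its minimum for fixed $\delta_k$ is $\delta_k^2\bigl((\sum_{i\ne k}r_i)^{-1}-r_k^{-1}\bigr)$, and for $\delta_k=0$ it vanishes only at $\delta=0$. The claims follow.
\end{proof}

Call the ring \emph{borderline} if it is unbalanced and $r_k=\sum_{i\ne k}r_i$ for some $k$.

\begin{lem}\label{lem:min}
The minimizers of $V$ are exactly the critical points with $\nu=0$, and they form a single formation $\M$. Unless the ring is borderline, the kernel of the Hessian at each point of $\M$ is the tangent space of $\M$.
\end{lem}

\begin{proof}
A minimizer has index zero, so $\nu=0$ by \eqref{eq:ker}, \eqref{eq:index} and $d\ge2$. The converse follows from \eqref{eq:gap}.

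Let $x$ be a minimizer of largest rank, and let $W$ be the span of its vectors. Suppose first that $\dim\ker S=\rank x$. Then the coordinate sequences of $x$ span $\ker S$. So every vector sequence annihilated by $S$ has the form $(Lx_i)_i$ for a linear map $L:W\to\R^{d+1}$.

A quadratic form on $W$ that vanishes at all $x_i$ is zero. This is clear in rank one. In rank two we have $\ell=1$, so $x_1,x_2,x_3$ lie on three distinct lines of the plane $W$, which suffices.

If $x'$ is another minimizer, then $Sx'=0$ by \eqref{eq:gap}, so $x_i'=Lx_i$. The form $\|Lw\|^2-\|w\|^2$ vanishes at all $x_i$. Hence $L$ is an isometry, and $x'$ lies in the formation of $x$. Similarly, a tangent vector $\xi$ in the kernel of the Hessian satisfies $S\xi=0$, so $\xi_i=Lx_i$ with $x_i^\top Lx_i=0$. Then $w^\top Lw=0$ on $W$, so $L$ extends to a skew-symmetric matrix, and $\xi$ is tangent to $\M$.

If $\dim\ker S\ne\rank x$, then $x$ has rank one by \eqref{eq:ker}, and the ring is borderline by Lemma~\ref{lem:crit}(b). All minimizers then have rank one. As $n\ge3$, only one edge $k$ can satisfy $r_k\ge\sum_{i\ne k}r_i$, so they again form a single formation.
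\end{proof}

\begin{lem}\label{lem:conv}
Every trajectory of \eqref{eq:sys} approaches the formation of a critical point of $V$, and $\M$ is asymptotically stable. If all critical points outside $\M$ have index at least $k\ge1$, the exceptional set of $\M$ is $k$-thin. Unless the ring is borderline, convergence to $\M$ is exponential, and on each non-exceptional trajectory $y(t)$ converges exponentially to a point of $\M$.
\end{lem}

\begin{proof}
By Lemmas~\ref{lem:descent} and~\ref{lem:frame} and by \eqref{eq:step}, $y(t)$ converges to a critical point. Since $x=Ry$ and $x(0)=y(0)$, this gives the first claim and the claim on thinness.

An analytic function on a compact manifold has finitely many critical values. For small $\delta>0$, the forward invariant set $\{V<\min V+\delta\}$ therefore contains no critical point outside $\M$. These sets form a neighborhood basis of $\M$, which proves asymptotic stability.

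Suppose the ring is not borderline, and let $h_*$ be the least positive eigenvalue of the Hessian on $\M$. By Lemma~\ref{lem:min} and Taylor expansion normal to $\M$, the function $V-\min V$ is comparable to $\dist(\cdot,\M)^2$ near $\M$, and for each $h<h_*$,
\begin{equation}\label{eq:PL}
\|\nabla V\|^2\ge2h\,(V-\min V)\quad\text{in a neighborhood of }\M .
\end{equation}
By \eqref{eq:descent}, $V-\min V$ then decays exponentially. So do $\dist(y,\M)$ and $\|\dot y\|\le C\|\nabla V(y)\|$.
\end{proof}

\section{Antipodal formation}\label{sec:even}

The balanced case now follows directly. For constant reciprocal gains, its almost global stability statement is already contained in \cite{markdahl}.

\begin{thm}\label{thm:even}
Suppose the ring is balanced and Assumption~\ref{as:gains} holds. Then the formation $\{\Gamma:\Gamma_i=\tau_iu,\ u\in\Sp^d\}$ is almost globally asymptotically stable, and its exceptional set is $(d-1)$-thin. Every non-exceptional trajectory converges exponentially to a point of this formation. In particular, this holds for $\M_e$ on the directed repulsive ring of even size.
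\end{thm}

\begin{proof}
The minimizers of $V$ are the configurations with all $x_i$ equal. At any other critical point $\nu\ge1$, so the index is at least $d-1$ by \eqref{eq:index}. Now apply Lemma~\ref{lem:conv}. Since $\bar J=0$ on $\M$, the derivative $\dot R$ in \eqref{eq:frame} decays exponentially, so $R(t)y(t)$ converges exponentially.
\end{proof}

\section{Cyclic formation}\label{sec:odd}

In the unbalanced case the formation depends on the gains, and it may keep rotating. The exceptional set also obeys a stronger bound, because $\nu$ is even at every critical point of rank two.

\begin{thm}\label{thm:odd}
Suppose the ring is unbalanced and Assumption~\ref{as:gains} holds. Then every trajectory of \eqref{eq:sys} approaches a formation of rank at most two. One formation $\M$ is almost globally asymptotically stable, and its exceptional set is $d$-thin. It is given as follows.
\begin{enumerate}
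\item[(a)] Suppose $r_k<\sum_{i\ne k}r_i$ for all $k$. Then the conditions
\begin{equation}\label{eq:shape}
\phi_i>0,\qquad \phi_1+\dots+\phi_n=\pi,\qquad \sin\phi_i=\rho r_i
\end{equation}
have a unique solution $(\phi,\rho)$. With $\psi_i=\phi_1+\dots+\phi_{i-1}$,
\[
\M=\{\Gamma:\ \Gamma_i=\tau_i(\cos\psi_i\,u+\sin\psi_i\,v),\ \ u,v\text{ orthonormal}\}.
\]
There is $\alpha>0$ such that every non-exceptional trajectory satisfies, for some fixed orthonormal $u,v$,
\begin{equation}\label{eq:phase}
\Gamma_i(t)=\tau_i\bigl[\cos(\psi_i+\Theta(t))\,u+\sin(\psi_i+\Theta(t))\,v\bigr]+O(e^{-\alpha t}),
\qquad \Theta(t)=2\rho\int_0^tc\,ds .
\end{equation}
The exceptional set has Hausdorff dimension exactly $(n-1)d$. No locally Lipschitz time-invariant feedback that makes $\M$ asymptotically stable has an exceptional set of smaller dimension.
\item[(b)] Suppose $r_k\ge\sum_{i\ne k}r_i$ for some $k$. Then $\M=\{\Gamma:\Gamma_{i+1}=\sigma_i\Gamma_i\text{ for all }i\ne k\}$. Convergence is exponential if the inequality is strict.
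\end{enumerate}
\end{thm}

\begin{proof}
Let $\M$ be the formation of Lemma~\ref{lem:min}. Consider a critical point outside $\M$, so that $\nu\ge1$. If it has rank one, its index is at least $d$ by \eqref{eq:index}. If it has rank two, then $\nu=\ell-1$ is even, so its index is at least $2(d-1)\ge d$. Lemma~\ref{lem:conv} now gives the claims preceding (a).

In case (b), the stated configurations are critical with $\nu=0$ by Lemma~\ref{lem:crit}(b), so they form $\M$. If the inequality is strict, the ring is not borderline, and Lemma~\ref{lem:conv} gives exponential convergence.

In case (a), no critical point of rank one has $\nu=0$. A minimizer therefore has rank two and $\ell=1$, and its angles solve \eqref{eq:shape}. Conversely, every solution of \eqref{eq:shape} defines a critical point with $\nu=0$, which lies in $\M$. This proves existence, uniqueness and the description of $\M$.

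On a non-exceptional trajectory, $y(t)$ converges exponentially to some $y^*\in\M$. Put $J_*=\bar J(y^*)$ and $R_*(t)=\exp\bigl(2J_*\int_0^tc\,ds\bigr)$. By the form of $J$ in the proof of Lemma~\ref{lem:crit}, $R_*(t)$ rotates the plane of $y^*$ through the angle $\Theta(t)$. By \eqref{eq:frame},
\[
\frac{d}{dt}\bigl(RR_*^{-1}\bigr)=2cR\bigl(\bar J(y)-J_*\bigr)R_*^{-1},
\]
which decays exponentially. Hence $RR_*^{-1}$ converges exponentially to a rotation $R_\infty$, and $x_i(t)-R_\infty R_*(t)y_i^*$ decays exponentially. This is \eqref{eq:phase}.

A $d$-thin set has dimension at most $(n-1)d$. Lemma~\ref{lem:top} gives the reverse bound, both for \eqref{eq:sys} and for any locally Lipschitz time-invariant feedback that stabilizes $\M$.
\end{proof}

The next corollary contains the directed ring of \cite{song} as the case $d=2$, $a_i=1$, $b_i=0$.

\begin{cor}\label{cor:regular}
Let $n$ be odd and all edges repulsive. Suppose Assumption~\ref{as:gains} holds with $r_i=1$, so that $a_i(t)-b_i(t)$ does not depend on $i$. Then $\M_o$ is almost globally asymptotically stable, convergence is exponential, and the exceptional set has Hausdorff codimension exactly $d$. If in addition $a_i(t)+b_i(t)\ge g>0$ for all $i$ and $t$, then every non-exceptional trajectory satisfies
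\[
\dist(\Gamma(t),\M_o)=O(e^{-\alpha t})\qquad\text{for every }\alpha<2g\cos(\pi/n)\sin^2(\pi/n).
\]
\end{cor}

\begin{proof}
The solution of \eqref{eq:shape} is $\phi_i=\pi/n$, and $\tau_i=(-1)^{i-1}$. Replacing $v$ by $-v$ shows that $\M=\M_o$. It remains to find the rate.

The Hessian splits into a part in the plane of the formation and a part normal to it. For angular displacements $\zeta_i$ in the plane, it equals $\cos(\pi/n)\sum_i(\zeta_{i+1}-\zeta_i)^2$, with least positive eigenvalue $4\cos(\pi/n)\sin^2(\pi/n)$. In each normal direction it equals $S$, with least positive eigenvalue
\[
2\cos(\pi/n)-2\cos(3\pi/n)=8\cos(\pi/n)\sin^2(\pi/n).
\]
So $h_*=4\cos(\pi/n)\sin^2(\pi/n)$. As $m_i\ge g/2$, \eqref{eq:PL} gives $\dot V\le-gh(V-\min V)$ near $\M_o$ for every $h<h_*$. The distance thus decays at rate $gh/2$.
\end{proof}

Unequal gains can also be used for design.

\begin{cor}\label{cor:design}
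Take any $n\ge3$ points on a great circle, no two of them equal or antipodal. After renumbering, there are signs and positive constant gains on the directed ring that make the formation of these points almost globally asymptotically stable. Convergence is exponential, and the limiting angular speed can be any prescribed $\Omega>0$.
\end{cor}

\begin{proof}
Number the points so that they read $\tau_i(\cos\psi_i\,u+\sin\psi_i\,v)$, with $0=\psi_1<\dots<\psi_n<\pi$, $\tau_i=\pm1$ and $\tau_1=1$. Put $\psi_{n+1}=\pi$, $\tau_{n+1}=-1$ and $\phi_i=\psi_{i+1}-\psi_i$. Choose $\sigma_i=\tau_i\tau_{i+1}$, $a_i=\Omega/\sin\phi_i$ and $b_i=0$. The ring is unbalanced, and Assumption~\ref{as:gains} holds with $r_i=\sin\phi_i$ and $2c=\Omega$. By Lemma~\ref{lem:crit}(a), the given configuration is critical with $\rho=1$ and $\nu=0$. So it lies in $\M$, and Theorem~\ref{thm:odd}(a) applies.
\end{proof}

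\begin{rem}
Assumption~\ref{as:gains}(i) is necessary for the formations in Theorem~\ref{thm:odd}(a). In such a formation, agent $i$ moves along the great circle with angular velocity $a_i\sin\phi_i-b_i\sin\phi_{i-1}$. The formation is invariant only if this is independent of $i$ for almost all $t$. So for bounded nonnegative gains satisfying (ii), invariance of such a formation already implies its almost global stability.
\end{rem}

\section{Graphs other than rings}\label{sec:other}

Let $\mathcal G$ be a connected simple graph. Give each ordered pair of adjacent vertices a constant gain $a_{ij}>0$, and consider the repulsive protocol
\begin{equation}\label{eq:graph}
\dot\Gamma_i=-P_{\Gamma_i}\sum_{j\sim i}a_{ij}\Gamma_j .
\end{equation}
If $\mathcal G$ is bipartite, reversing the vectors in one part turns \eqref{eq:graph} into a consensus protocol. This section treats all other graphs.

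We use Fenichel's theorem \cite{fenichel} in the following form. Let $f_\eta$ be a smooth family of vector fields, and let $\mathcal N$ be a compact boundaryless manifold of zeros of $f_0$. Suppose that on $\mathcal N$ the linearization $Df_0$ has exactly $\dim\mathcal N$ zero eigenvalues, and that its other eigenvalues have negative real parts. Then, for small $\eta>0$:
\begin{itemize}
\item there is an embedding $\iota_\eta$ of $\mathcal N$ with $f_\eta$-invariant image, which tends in $C^1$ to the inclusion as $\eta\to0$;
\item the pullback of $f_\eta$ by $\iota_\eta$ is $\eta(F+o(1))$, uniformly on $\mathcal N$, where $F$ is the projection of $\partial_\eta f_\eta|_{\eta=0}$ onto $T\mathcal N$ along the range of $Df_0$;
\item a neighborhood of $\iota_\eta(\mathcal N)$ has a continuous retraction onto $\iota_\eta(\mathcal N)$ such that the trajectories of a point and of its retract are asymptotic.
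\end{itemize}

\begin{thm}\label{thm:only}
Let $d\ge2$, and let $\mathcal G$ be connected and not bipartite. The following are equivalent.
\begin{enumerate}
\item[(i)] $\mathcal G$ is a ring.
\item[(ii)] For all positive gains, \eqref{eq:graph} has an almost globally asymptotically stable formation.
\item[(iii)] For all positive gains, the angles between adjacent agents converge from almost all initial states.
\end{enumerate}
If $\mathcal G$ is not a ring, then for suitable positive gains the convergence in (iii) fails on a nonempty open set of initial states.
\end{thm}

\begin{proof}
Lemma~\ref{lem:gains} and Theorem~\ref{thm:odd} show that (i) implies (ii), and (ii) clearly implies (iii). It remains to prove the last sentence. The idea is to let an odd cycle rotate past an almost motionless neighbor.

\emph{Step 1: the gains.} A shortest odd cycle of $\mathcal G$ has no chord. As $\mathcal G$ is not a ring, this cycle misses a vertex. Label the cycle $1,\dots,k$ so that vertex $1$ has a neighbor $*$ outside it. Give each remaining vertex $j$ a parent $j'$, namely a neighbor that is closer to $\{1,\dots,k,*\}$. Put
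\[
m_1=\dots=m_{k-1}=1,\qquad m_k=\tfrac12,\qquad c=-\frac1{2\sin(\pi/k)} .
\]
Choose $a_{i,i\pm1}=m_i\pm\eta c$ on the cycle, $a_{1*}=\eta$ and $a_{jj'}=1$. Let all other gains equal $\eta^2$. All gains are positive for small $\eta>0$.

At $\eta=0$, consider the compact manifold of equilibria
\[
\mathcal N=\{\Gamma:\ (\Gamma_1,\dots,\Gamma_k)\in\M_o,\ \ \Gamma_*\in\Sp^d,\ \ \Gamma_j=-\Gamma_{j'}\text{ for all remaining }j\},
\]
where $\M_o$ is the cyclic formation of $k$ agents. The linearization on $\mathcal N$ is block triangular. The block of $*$ is zero, and the block of each remaining vertex is $-I$. The block of the cycle is $-MH$, where $M$ multiplies the $i$th component by $m_i$ and $H$ is the Hessian of $V$ with $r_i=1$. This block is self-adjoint and negative semidefinite in the metric $\sum_i\|\xi_i\|^2/m_i$, and its kernel is $T\M_o$ by Lemma~\ref{lem:min}. So Fenichel's theorem applies. The $*$ component of $F$ is zero. Its cycle component is the orthogonal projection onto $T\M_o$, in this metric, of the terms of order $\eta$ in the equations of the cycle.

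\emph{Step 2: the slow motion.} Write the points of $\M_o$ as $\Gamma_i=U\gamma_i$, where $U\in\R^{(d+1)\times2}$ has orthonormal columns and
\[
\gamma_i=\bigl(\cos((i-1)\theta),\ \sin((i-1)\theta)\bigr)^\top,\qquad\theta=\pi-\pi/k .
\]
Let $E$ be the counterclockwise quarter turn of $\R^2$. Tangent vectors to $\M_o$ have the form $\xi_i=(\omega UE+N)\gamma_i$ with $\omega\in\R$ and $U^\top N=0$. Their squared norm is $\beta\omega^2+\tr(NBN^\top)$, where
\[
B=\sum_{i=1}^k\frac{\gamma_i\gamma_i^\top}{m_i}=\frac k2I+\gamma_k\gamma_k^\top,\qquad \beta=\tr B=k+1 .
\]
Since $\gamma_k=-(\cos(\pi/k),\sin(\pi/k))^\top$, the off-diagonal entry $B_{12}$ is positive.

There are two terms of order $\eta$. The first is $-cP_{\Gamma_i}(\Gamma_{i+1}-\Gamma_{i-1})=UE\gamma_i$. It is already tangent, with $\omega=1$ and $N=0$. The second is $-P_{\Gamma_1}\Gamma_*$, acting on agent $1$ alone. Put $p=U^\top\Gamma_*$, a point of the closed unit disc, and $e_1=(1,0)^\top$. The inner product of the second term with $\xi$ is $-\omega p_2-\Gamma_*^\top Ne_1$, so its projection has
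\[
\omega=-p_2/\beta,\qquad N=-(I-UU^\top)\Gamma_*e_1^\top B^{-1}.
\]
Denoting derivatives along $F$ by a prime, we obtain the closed equation
\begin{equation}\label{eq:disc}
p'=-(1-p_2/\beta)Ep-(1-\|p\|^2)B^{-1}e_1 .
\end{equation}

\emph{Step 3: an attracting oscillation.} Let $q=1-\|p\|^2$, and let $\chi$ be the polar angle of $p$. By \eqref{eq:disc}, $q'=2q\,p^\top B^{-1}e_1$. For small $q\ge0$, therefore,
\[
q'=q\bigl(w(\chi)+O(q)\bigr),\qquad \chi'=-s(\chi)+O(q),
\]
where
\[
w(\chi)=\frac{2(B_{22}\cos\chi-B_{12}\sin\chi)}{\det B},\qquad s(\chi)=1-\frac{\sin\chi}{\beta}\ge\frac34 .
\]
Over one period, $\cos\chi/s(\chi)$ has integral zero and $\sin\chi/s(\chi)$ has positive integral. Since $B_{12}>0$, we get $\int_0^{2\pi}(w/s)\,d\chi<0$. Hence there are $\alpha>0$ and a smooth periodic function $g$ with $dg/d\chi=(w+\alpha)/s$. The function $\Lambda=qe^{g(\chi)}$ satisfies $\Lambda'=(-\alpha+O(q))\Lambda$.

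Fix a small $\delta>0$, and let $\mathcal U=\{\Lambda<\delta\}$, a nonempty open neighborhood of $\{q=0\}$ in $\mathcal N$. On its closure $\|p\|>1/2$ and $\chi'<-1/2$, and on its boundary $\Lambda'<0$. By compactness, these strict inequalities persist for $F+o(1)$. So for small $\eta$ the pulled-back trajectories that start in $\mathcal U$ remain there, and along them $\chi\to-\infty$.

On $\mathcal N$ we have $\Gamma_1^\top\Gamma_*=p_1$. Since $\iota_\eta$ is close to the inclusion, every trajectory starting in $\iota_\eta(\mathcal U)$ satisfies
\[
\limsup_{t\to\infty}\Gamma_1^\top\Gamma_*\ge\tfrac14,\qquad \liminf_{t\to\infty}\Gamma_1^\top\Gamma_*\le-\tfrac14 .
\]
The same holds on the preimage of $\iota_\eta(\mathcal U)$ under the retraction, which contains a nonempty open subset of $\X$.
\end{proof}

\section{Conclusions}\label{sec:con}

On spheres of dimension at least two, reciprocity is not needed for almost global formation control on a ring. In an odd repulsive ring with equal gains, one measurement per agent produces the cyclic formation from all initial states outside a set of codimension $d$. This codimension is optimal among locally Lipschitz time-invariant feedback laws. Unequal positive constant gains change the formation but preserve its almost global stability, and this robustness singles out rings among connected non-bipartite graphs. Bipartite graphs other than rings, and time-varying gains that violate Assumption~\ref{as:gains}, are not treated here.

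\appendix
\section{Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:descent}}

Convergence follows by the \L{}ojasiewicz argument for descent methods \cite{absil}, which we recall. The values $V(y^j)$ decrease to a limit $V_\infty$, and $\nabla V(y^j)\to0$. Let $e_j=V(y^j)-V_\infty$. If some $e_j=0$, then \eqref{eq:descent} shows that the sequence is constant from that point on. Otherwise, the \L{}ojasiewicz gradient inequality, applied on a finite cover of the compact set $V^{-1}(V_\infty)$, gives $\vartheta\in(0,1)$ and $C$ with $e_j^\vartheta\le C\|\nabla V(y^j)\|$ for large $j$. By concavity,
\[
e_j^{1-\vartheta}-e_{j+1}^{1-\vartheta}\ge(1-\vartheta)\frac{e_j-e_{j+1}}{e_j^{\vartheta}}\ge\frac{(1-\vartheta)\kappa}{CK}\dist(y^j,y^{j+1}).
\]
So the sequence has finite length, and it converges to a critical point.

Thinness follows from an invariant cone argument. Let $p$ be a critical point of index at least $k$. By \eqref{eq:descent}, every $\Phi_j$ fixes $p$. Work in normal coordinates at $p$, with Hessian $H$ and $A_j=D\Phi_j(p)$. Inserting $y=s\xi$ in \eqref{eq:descent} and letting $s\to0$ gives
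\[
(A_j\xi)^\top HA_j\xi\le\xi^\top H\xi-2\kappa\|H\xi\|^2,\qquad \|A_j\xi-\xi\|\le K\|H\xi\| .
\]
Let $-h$ be the negative eigenvalue of $H$ closest to zero. For $0<\delta<h$, put
\[
Q(\xi)=-\xi^\top H\xi-\delta\|\xi\|^2 .
\]
If $Q(\xi)\ge0$, then $\delta\|\xi\|^2\le-\xi^\top H\xi\le\|H\xi\|^2/h$. For such $\xi$, and for $\delta$ fixed small enough,
\[
Q(A_j\xi)-Q(\xi)\ge\bigl(2\kappa-2K\sqrt{\delta/h}-\delta K^2\bigr)\|H\xi\|^2\ge\kappa\delta h\|\xi\|^2 .
\]
For $y,y'$ in the open ball $B_p$ of radius $\varrho$ about $p$, we have
\[
\Phi_j(y)-\Phi_j(y')=A_j(y-y')+O(\varrho\|y-y'\|),
\]
uniformly in $j$. Hence there are $\varrho,\gamma>0$, independent of $j$, such that
\[
y,y'\in B_p,\quad Q(y-y')>0\quad\Longrightarrow\quad Q(\Phi_j(y)-\Phi_j(y'))\ge(1+\gamma)\,Q(y-y').
\]

Let $W_{p,j}$ be the set of states at step $j$ whose sequences stay in $B_p$ from step $j$ on. Since $Q$ is bounded on differences of points of $B_p$, any $y,y'\in W_{p,j}$ satisfy $Q(y-y')\le0$. Write $y-y'=\xi^-+\xi^+$, where $\xi^-$ lies in the negative eigenspace of $H$ and $\xi^+$ is orthogonal to it. Then
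\[
(h-\delta)\|\xi^-\|^2\le(\|H\|+\delta)\|\xi^+\|^2 .
\]
So $W_{p,j}$ is a Lipschitz graph over a subset of a space of dimension at most $nd-k$.

Countably many balls $B_p$ cover the critical points of index at least $k$. A sequence converging to such a point eventually stays in one of these balls. Its initial point therefore lies in one of the countably many sets $(\Phi_{j-1}\circ\dots\circ\Phi_0)^{-1}(W_{p,j})$, each of which is $k$-thin. \qed

\subsection{Proof of Lemma~\ref{lem:top}}

The proof refines the type of topological obstruction used in \cite{bhat}. A formation $\M$ of rank two is diffeomorphic to the Stiefel manifold of orthonormal pairs in $\R^{d+1}$. Its homotopy group $\pi_{d-1}$ is $\mathbb Z$ for odd $d$ and $\mathbb Z/2$ for even $d$ \cite[\S25]{steenrod}, whereas $\pi_{d-1}(\X)=0$. Let $D$ be the closed unit ball of $\R^d$. There is thus a smooth map $f:\R^d\to\X$ that sends $\partial D$ into $\M$, such that $f|_{\partial D}$ is not null-homotopic in $\M$.

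Let $\mathcal E$ be the exceptional set, and write $\mathcal H^s$ for Hausdorff measure. Suppose that $\mathcal H^{nd-d}(\mathcal E)=0$. The group $\mathcal L=\SO(d+1)^n$ acts transitively on $\X$. Denote its dimension by $l$. The map $\mathcal L\times\R^d\to\X$, $(R,z)\mapsto Rf(z)$, is a submersion. The preimage of $\mathcal E$ is therefore locally diffeomorphic to the product of a subset of $\mathcal E$ with a cube of dimension $l+d-nd$, and so it is $\mathcal H^l$-null. Its projection to $\mathcal L$ is null as well. Hence there are $R$ arbitrarily close to the identity with $Rf(D)\cap\mathcal E=\emptyset$.

Choose a forward invariant open neighborhood $\mathcal U$ of $\M$ inside a tubular neighborhood, so that $\mathcal U$ retracts onto $\M$. Take $R$ as above, so close to the identity that $Rf|_{\partial D}$ is homotopic to $f|_{\partial D}$ in $\mathcal U$. Let $\varphi_t$ be the solution map from time $0$ to time $t$. The open sets $\varphi_t^{-1}(\mathcal U)$ increase with $t$ and cover the compact set $Rf(D)$. So $\varphi_t(Rf(D))\subset\mathcal U$ for some $t$, while the image of $\partial D$ stays in $\mathcal U$ at all times. Thus $f|_{\partial D}$ is null-homotopic in $\mathcal U$, and hence in $\M$. This is a contradiction. \qed

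\end{document}
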